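# SHARP SPARSITY LIMITS FOR MARKOWITZ PORTFOLIO SELECTION WITH MISSING DATA IN EXACT FACTOR MARKETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When the covariance matrix has rank $r$, the Markowitz model has an optimal portfolio with at most $r+3$ assets. The two-phase approach of Wang and Sun looks for a sparse optimal portfolio, and handles missing data by passing to a nearest covariance matrix. We determine how much sparsity survives this repair. We consider $m$ assets driven exactly by a fixed number of factors, with a limiting distribution of loadings, a binding return target and a Slater-type condition. Returns are missing independently at a fixed rate, and covariances are estimated by pairwise deletion from any number of days exceeding a fixed power of $m$. With the nearest positive semi-definite matrix, every optimal portfolio holds of the order of $\sqrt{m\log m}$ assets with high probability, and we find the exact asymptotics of a weighted count. If the repair also preserves the estimated variances, every optimal portfolio holds $O(\log m)$ assets. This order is attained, with an explicit constant, in an enlargement of Wang and Sun's example. Under both repairs every optimal portfolio uses all the permitted leverage.

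*Mathematics Subject Classification.* Primary: 90C15, 91G10; Secondary: 60B20, 90C22.

*Key words and phrases.* Sparse Markowitz portfolio, missing data, nearest covariance matrix, sample average approximation, lower bound.

## 1. Introduction.

For $m$ securities with mean return $\mu$ and covariance matrix $C$, the Markowitz model [13] with target $\rho$ and leverage limit $\eta\ge1$ is
$$\min\ w^TCw\quad\text{s.t.}\quad w^T\mu=\rho,\quad w^T1_m=1,\quad \|w\|_1\le\eta. \tag{1}$$
The case $\eta=1$ forbids short sales. When $C$ is singular, (1) can have many solutions. Wang and Sun [18] first solve (1) and then minimize $\|w\|_1$ over its solution set. Their Proposition 2 bounds the size of a sparsest solution by $\operatorname{rank}(C)+3$. Their Proposition 4 gives convergence of the second-phase value under sample average approximation (SAA).

They also delete observations at random from a nine-asset example, compute a nearest covariance matrix by the method of [17], and apply the two phases to it. The optimal variance is reproduced well. Whether sparsity and second-phase convergence are retained is not analyzed.

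Three lines of earlier work are related to this question.

1. *Portfolio size.* Sparsity under $\ell_1$ restrictions is studied in [6]. The number of assets held is calculated by methods of statistical physics in [7] and [10], without missing data.
2. *Incomplete data and repair.* Algorithms for the repair are given in [9] and [17], and estimation bounds under missing data in [12]. More recently, [8] studies the nearest correlation matrix under independent entrywise errors, and [5] learns a repair of pairwise estimates for portfolio use.
3. *Random semidefinite programs.* The rank of their solutions is studied in [3] and [19].

To our knowledge, the size of the optimal portfolio after a repair has not been determined before. Bounds on the estimation error do not decide it, since an arbitrarily small error can select one point of a large solution set.

"Nearest covariance matrix" has two usual meanings, and we treat both. Under Assumption 1 below, the results are as follows.

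| Covariance input | Number of assets | Leverage |
|---|---|---|
| True matrix of rank $r$, see [18] | at most $r+3$ for some solution | some solution below $\eta$, if $\eta>1$ |
| Nearest positive semi-definite matrix | order $\sqrt{m\log m}$ for every solution | exactly $\eta$ |
| Nearest one with the same diagonal, as in [17] | $O(\log m)$ for every solution; attained in Theorem 4.1 | exactly $\eta$ |

The last two rows hold for all sufficiently large sample sizes. Hence neither the rank bound nor the second-phase convergence of [18] extends to these procedures.

The proofs show that each repair acts on sparse portfolios like a diagonal quadratic penalty, while the missing data create a random linear reward. The penalty is stronger by a factor of about $\sqrt m$ for the first repair. For the second repair we adapt three known ideas: the vector equation for resolvents [1], rescaled spectral trial matrices [15], [3], and the cavity method [14]. Deletion of coordinates is also used in [19].

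We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A symmetric matrix is $M=M_+-M_-$, with positive and negative parts $M_\pm\succeq0$. The standard normal tail is $\bar\Phi$. Positive constants $c,K$ may change from line to line and do not depend on $m$ or on the sample size. The symbol $\tilde O$ hides powers of $\log m$. "With high probability" means with probability tending to one as $m\to\infty$.

Section 2 states the model and the theorems, and derives a Gaussian complementarity system. Section 3 analyzes the two repairs. Section 4 gives examples with explicit constants, and Section 5 concludes.

## 2. Model construction and a Gaussian complementarity system.

### 2.1. The market and the two repairs.

Asset $i$ has characteristics $a_i=(\beta_i,\mu_i)\in\mathbb R^r\times\mathbb R$ and return $\mu_i+\xi_i$, where $\xi_i=\beta_i^Tf$. The numbers $r,\rho,\eta$ and the law of $f$ are fixed as $m$ grows.

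**Assumption 1.**

(i) The factor vector $f$ has a density, mean zero, identity covariance and finite sixth moments.

(ii) The empirical distribution of the $a_i$ converges weakly to a law whose support $\mathcal K$ is compact and contains every $a_i$. On $\mathcal K$, the vectors $\beta$ are nonzero and span $\mathbb R^r$, and $\mu$ is not constant.

(iii) There are $c_0>0$ and, for each $m$, a feasible point $w^*$ of (1) with $Cw^*=\lambda^*\mu+\lambda_0^*1_m$ and $|\lambda^*|\ge c_0$. If $\eta>1$, then $\|w^*\|_1\le\eta-c_0$. If $\eta=1$, then all $w_i^*\ge c_0/m$.

Part (ii) covers groups of identical assets and, almost surely, characteristics drawn independently from such a law. Part (iii) says that $w^*$ is optimal, the return target binds, and the leverage restriction does not.

We have $N$ independent days. Each return is missing with a fixed probability $q\in(0,1)$, independently of everything else. Let $\hat\mu_i$ be the average observed return of asset $i$. Let $\hat C_{ij}$ be the average product of the returns of $i$ and $j$, centered at $\hat\mu_i$ and $\hat\mu_j$, over the days on which both are observed. The two repairs are
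$$C^{+}=\arg\min_{Y\succeq0}\|Y-\hat C\|_F,\qquad C^{d}=\arg\min_{Y\succeq0,\ \operatorname{diag}Y=\operatorname{diag}\hat C}\|Y-\hat C\|_F .$$
The *repaired problem* is (1) with $\hat\mu$ in place of $\mu$ and $C_N\in\{C^+,C^d\}$ in place of $C$. Put
$$\theta=\frac q{1-q},\qquad \kappa=(\theta m)^{-1/2},\qquad \tau=\sqrt{\log m},\qquad S_{ij}=\frac{\operatorname{Var}(\xi_i\xi_j)}m .$$
Let $W$ be symmetric, with zero diagonal and independent entries $W_{ij}\sim N(0,S_{ij})$ for $i<j$. Define
$$\alpha_i=\mathbb E(W_+)_{ii},\qquad \sigma_i^2=\operatorname{Var}\big(\xi_i(\xi^Tw^*-\lambda^*)\big).$$

**Theorem 2.1.** *Suppose Assumption 1 holds and $N\ge m^{K_0}$, where $K_0$ is a sufficiently large constant. With high probability, the repaired problem with $C^+$ is feasible, and every optimal solution satisfies $\|w\|_1=\eta$ and*
$$\sum_{i:\,w_i\ne0}\frac{\sigma_i}{\alpha_i}=(1+o(1))\,\eta\sqrt{\theta m\log m}.$$
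*In particular, $\|w\|_0\asymp\sqrt{m\log m}$.*

**Theorem 2.2.** *Under the same hypotheses, with high probability the repaired problem with $C^d$ is feasible, and every optimal solution satisfies $\|w\|_1=\eta$ and $\|w\|_0=O(\log m)$.*

**Remark 1.** Both statements are uniform in $N\ge m^{K_0}$. If $\eta>1$, the true second-phase value is at most $\eta-c_0$. So for every fixed large $m$, the repaired second-phase value fails to converge to it as $N\to\infty$. Since the theorems cover every optimal solution, no other second-phase rule can help.

### 2.2. Reduction to a Gaussian system.

Let $Q$ be the orthogonal projector onto the range of $C$, let $P=I-Q$, and let $\ell_i=Q_{ii}$. By Assumption 1, the nonzero eigenvalues of $C$ are of order $m$. Also $\ell_i\asymp1/m$, $Q_{ij}=O(1/m)$ and $\lambda^*=O(1)$.

Let $(b_i,\zeta_i)$ be centered Gaussian pairs, independent of each other and of $W$, with the covariance matrix of
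$$\kappa\big(\xi_i(\xi^Tw^*-\lambda^*),\ \xi_i^2\big).$$
A nonconstant quadratic polynomial in $f$ has positive variance. By compactness and $|\lambda^*|\ge c_0$, both eigenvalues of this covariance matrix are of order $\kappa^2$. Likewise $S_{ij}\asymp1/m$. Since $\mathbb E(W^2)_{ii}\asymp1$ and $\mathbb E(W^4)_{ii}=O(1)$, Hölder's inequality gives $\alpha_i=\frac12\mathbb E(W_++W_-)_{ii}\asymp1$.

Put $Z=W+\operatorname{Diag}\zeta$ and
$$M=P(Z-\operatorname{Diag}y)P,\qquad X=M_+,\qquad \Lambda=M_-,\qquad x=\operatorname{diag}X. \tag{2}$$
For $C^+$ we take $y=0$. For $C^d$ we determine $y$ by $y=\operatorname{diag}\Lambda$, which is equivalent to
$$Ay+\operatorname{diag}(PZP)-x=0,\qquad A=I-P\circ P=2\operatorname{Diag}\ell-Q\circ Q. \tag{3}$$
The matrix $Q\circ Q$ is positive semi-definite, entrywise nonnegative and has row sums $\ell_i$. Hence $\operatorname{Diag}\ell\preceq A\preceq2\operatorname{Diag}\ell$. As $y\mapsto-x$ is monotone and Lipschitz, (3) has a unique solution, and a residual $e$ in (3) changes it by $O(m\|e\|)$. In both cases $y\ge0$, so $\|X\|\le\|Z\|=O(1)$ with high probability.

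Let $\mathcal S=\{1,-1\}$ if $\eta>1$, and $\mathcal S=\{1\}$ if $\eta=1$. A feasible portfolio can be written as $w_i=\sum_{s\in\mathcal S}sw_i^s$, with $w_i^s\ge0$ and $\sum_{i,s}w_i^s=\eta$. For $w^*$ we can take all $w_i^{*s}\ge c/m$.

A *threshold function* on $\mathcal K\times\mathcal S$ is $h(a,s)=\nu+s\varphi(a)$ with $\varphi$ affine. Its maximum norm is denoted by $\|h\|$.

**Proposition 1.** *The sample and the Gaussian variables can be coupled so that the following holds with high probability. The repaired problem is feasible. Every optimal $w$ satisfies $\sum_i(w_i-w_i^*)a_i=O(m^{-10})$, and for some threshold function $h$,*
$$s\big[(Xw)_i-B_i+\epsilon_i\big]+h(a_i,s)\ge0,\quad\text{with equality if }w_i^s>0. \tag{4}$$
*Here $B=b+y\circ Qw^*$ and $\epsilon_i=\tilde O(1/m)$. If $\eta>1$ and $\nu\ne0$, then $\|w\|_1=\eta$.*

**Proof.** Call a quantity *negligible* if it is $O(m^KN^{-c})$. For large $K_0$, all negligible quantities below are $O(m^{-10})$. Put $\varepsilon=\theta\sqrt{m/N}$ and $\hat Z=(\hat C-C)/\varepsilon$.

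*The estimates.* For one day, let $\delta_i$ indicate that asset $i$ is observed. Put $J_i=\delta_i/(1-q)-1$, $J=\operatorname{Diag}(J_i)$ and $\Phi=\xi\xi^T-C$. Then $J_i$ has mean zero and variance $\theta$, and $\Phi=Q\Phi Q$. Let $\mathbb G$ denote summation over the days followed by division by $N\varepsilon$. Expand the ratios defining the estimates and apply Chebyshev's inequality. Up to negligible errors,
$$(\hat\mu-\mu)/\varepsilon=\mathbb G(\xi+J\xi),\qquad \hat Z=\mathbb G(\Phi+J\Phi+\Phi J)+\hat W+\operatorname{Diag}\hat\zeta .$$
Here $\hat W$ has zero diagonal, $\hat W_{ij}=\mathbb G(J_iJ_j\Phi_{ij})$, and $\hat\zeta_i=-\mathbb G(J_i\Phi_{ii})$. All these terms are $O(m^K)$.

Put $\hat b=-\mathbb G\,J(\Phi w^*-\lambda^*\xi)$. Then $(\hat W,\hat b,\hat\zeta)$ has the covariance of $(W,b,\zeta)$. We use Yurinskii's coupling [16, Chapter 10]: a sum of independent centered vectors $V_n\in\mathbb R^k$ is within $3\gamma$ of a Gaussian vector with the same covariance, except with probability $O(u(1+|\log u|/k))$, where $u=k\gamma^{-3}\sum\mathbb E\|V_n\|^3$. With $\gamma=N^{-1/8}$, the two triples differ negligibly.

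*The repairs.* In both cases $C_N=(\hat C-\varepsilon\operatorname{Diag}\hat y)_+$. For $C^+$ we have $\hat y=0$. For $C^d$, Lagrange duality [17] gives $\hat y=\operatorname{diag}\hat\Lambda$, where $\varepsilon\hat\Lambda=(\hat C-\varepsilon\operatorname{Diag}\hat y)_-$.

Comparison with a diagonal rescaling of $C$ shows that $C^d-\hat C=\varepsilon(\hat\Lambda-\operatorname{Diag}\hat y)$ is $O(m^K\varepsilon)$. Multiply by $C^d$, use $\hat\Lambda C^d=0$, and read off the diagonal. This gives $\hat y=O(m^K)$.

Let $F=\hat Z-\operatorname{Diag}\hat y$ and $\Omega=\varepsilon(C^\dagger FP-PFC^\dagger)$, where $C^\dagger$ is the pseudoinverse. Conjugation by the orthogonal matrix $e^\Omega$ takes $C/\varepsilon+F$ to $C/\varepsilon+QFQ+PFP$, up to a negligible error. The block on the range of $C$ is positive definite. So $(C/\varepsilon+F)_-$ differs negligibly from $(PFP)_-$. By the stability of (3), $\hat y-y$ is negligible, and
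$$C_N/\varepsilon=C/\varepsilon+X+FQ+QFP+\text{negligible}. \tag{5}$$

*The portfolio.* A negligible transfer between two assets with well-separated means makes $w^*$ feasible for the repaired problem. So an optimal $w$ has $w^TCw\le w^{*T}Cw^*$ up to a negligible error. The identity
$$w^TCw-w^{*T}Cw^*=2\lambda^*(\mu^Tw-\rho)+(w-w^*)^TC(w-w^*)$$
then shows that $Q(w-w^*)$ is negligible, as is $\mu^T(w-w^*)$.

The KKT conditions give multipliers with
$$G_{i,s}:=s(C_Nw-\lambda\hat\mu-\lambda_01_m)_i+\nu_0\ge0,\qquad \sum G_{i,s}w_i^s=0.$$
Up to a negligible multiple of $1+|\lambda|$, we have $G_{i,s}=\nu_0+s((\lambda^*-\lambda)\mu_i+\lambda_0^*-\lambda_0)$. Hence $\sum G_{i,s}w_i^{*s}$ is such a multiple, and so is each $G_{i,s}$, because $w_i^{*s}\ge c/m$. Comparing two assets with well-separated means shows that $\lambda-\lambda^*$ is negligible.

Now divide the KKT conditions by $\varepsilon$ and insert (5). Vectors in the span of $\mu$, $1_m$ and the range of $C$ are affine functions of $a_i$, and are absorbed in $h$. What remains is $Xw-B+ZQw^*$, up to a negligible error. The entries of $ZQw^*$ are Gaussian with variance $O(m^{-2})$, which gives (4).

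Finally, if $w_i^{1}$ and $w_i^{-1}$ are both positive, adding the two equalities in (4) gives $\nu=0$. □

**Proposition 2.** *If (4) holds with $\|B\|_\infty=O(\kappa\tau)$, then $\|h\|=O(\kappa\tau)$ and $w^TXw=O(\kappa\tau)$.*

**Proof.** Fix $\gamma>0$. Every ball of radius $\gamma$ centered in $\mathcal K$ contains at least $c_\gamma m$ of the $a_i$. Since $\|Xw\|=O(1)$, one of these assets has $|(Xw)_i|\le K_\gamma\kappa$. Thus (4) gives $h\ge-K\gamma\|h\|-K_\gamma\kappa\tau$ everywhere.

Multiplying (4) by $w_i^s$ and summing gives
$$w^TXw+\sum h(a_i,s)w_i^s=O(\kappa\tau). \tag{6}$$
Replacing $w_i^s$ by $w_i^{*s}$ changes the sum by $O(m^{-10}\|h\|)$. As $w_i^{*s}\ge c/m$, the average of $|h(a_i,s)|$ is therefore at most $K\gamma\|h\|+K_\gamma\kappa\tau$. The threshold functions form a finite-dimensional space, so by Assumption 1(ii) this average is at least $c\|h\|$. Taking $\gamma$ small bounds $\|h\|$, and (6) then bounds $w^TXw$. □

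**Proposition 3.** *Let $g_i$ be independent standard normal variables, and let $p_i\in[0,K]$ be fixed. Consider a fixed family of arrays $(\tau_{i,s})$ covered by $m^{O(1)}$ maximum-norm balls of radius $1/m$. Put*
$$n=\sum_{i,s}p_i1\{sg_i>\tau_{i,s}\},\qquad \bar n=\sum_{i,s}p_i\bar\Phi(\tau_{i,s}).$$
*With high probability, $|n-\bar n|=O(\sqrt{\bar n\log m}+\log m)$ for the whole family.*

**Proof.** Apply Bernstein's inequality and a union bound to the centers, shifted by $\pm1/m$. These shifts change $\bar n$ by $O(1)$. Monotonicity in the thresholds covers the other arrays. □

## 3. The repaired SAA problems and sparsity analysis.

### 3.1. The nearest positive semi-definite matrix.

Here $y=0$ and $B=b$. Call a vector *short* if it has at most $m^{3/4}$ nonzero entries.

**Proposition 4.** *With high probability, $u^T(X-\operatorname{Diag}\alpha)v=o(1)$ uniformly over short unit vectors $u,v$.*

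**Proof.** For a fixed Lipschitz function $\phi$, the map $W\mapsto\phi(W)$ is Lipschitz in the Frobenius norm. By Gaussian concentration, $u^T\phi(W)v$ deviates from its mean by $\gamma$ with probability at most $2e^{-cm\gamma^2}$. A net of size $\exp(O(m^{3/4}\log m))$ makes the deviation $o(1)$ for all unit vectors that are short or lie in the range of $C$.

The matrix $\mathbb E\phi(W)$ is bounded and diagonal, since conjugation by diagonal sign matrices preserves the law of $W$. Taking $\phi(t)=t_+$ proves the claim with $W_+$ in place of $X$.

Next let $\phi(t)=t^j$ on a fixed interval containing the spectrum. Short unit vectors have projection $O(m^{-1/8})$ on the range of $C$, so $\|QW^jv\|=o(1)$ for each fixed $j\ge0$. Since $\|\zeta\|_\infty=o(1)$, induction gives $\|(PZP)^jv-W^jv\|=o(1)$. Uniform polynomial approximation of $t_+$ now yields $\|Xv-W_+v\|=o(1)$. □

**Proof of Theorem 2.1.** Put $z=(X-\operatorname{Diag}\alpha)w+\epsilon$. Then (4) implies
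$$\alpha_i|w_i|=\sum_s\big(s(b_i-z_i)-h(a_i,s)\big)_+. \tag{7}$$
Outside its $\lfloor m^{3/4}\rfloor$ largest entries, $w$ has norm $O(m^{-3/8})$. Propositions 2 and 4 therefore give $\|w\|^2+\|z\|^2=O(\kappa\tau)$ and
$$\|z_J\|\le o(1)\|w\|+O(m^{-3/8})\quad\text{for all index sets with }|J|\le m^{3/4}. \tag{8}$$

Let $g_i=b_i/(\kappa\sigma_i)$ and $\tau_{i,s}=h(a_i,s)/(\kappa\sigma_i)$. Let $n(t)$ and $\bar n(t)$ be the sums of Proposition 3 with weights $\sigma_i/\alpha_i$ and thresholds $\tau_{i,s}+t/\tau$. That proposition applies simultaneously to all $\|h\|=O(\kappa\tau)$ and $|t|\le K\tau^2$.

We first show that $\min\tau_{i,s}\ge(1-o(1))\tau$. Suppose some $\tau_{i,s}\le(1-2\gamma)\tau$ for a fixed small $\gamma>0$. The quantity $\tau_{i,s}/\tau$ is uniformly Lipschitz in $a_i$, so at least $cm$ thresholds are at most $(1-\gamma)\tau$. Hence $n(\tau)\ge m^{1/2+\gamma/2}$. By (7), each asset counted has $|w_i|+|z_i|\ge c\kappa$. This contradicts $\|w\|^2+\|z\|^2=O(\kappa\tau)$.

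In particular $h>0$, and $\|w\|_1=\eta$ by Proposition 1.

Put $L=\bar n(0)+\sqrt m$. For $-1\le t\le K\tau^2$ we now have $\bar n(t)\le m^{1/2+o(1)}$ and $n(t)=\bar n(t)+O(m^{1/3})$. For larger $t$, $n(t)=0$. Thresholds above $(1+\gamma)\tau$ contribute $o(\sqrt m)$ to $\bar n(t)$. The asymptotics of the normal tail thus give
$$\bar n(t)=e^{-t}\bar n(0)+o(L)\ \text{ locally uniformly},\qquad \bar n(t)\le e^{-t/2}\bar n(0)\ \text{ for }t\ge0 .$$

Let $\omega=\kappa/\tau$ and $v_i=\sum_s(sb_i-h(a_i,s))_+$. Integrating over $t$,
$$\sum_i\frac{v_i}{\alpha_i}=\omega\int_0^\infty n(t)\,dt=\omega(\bar n(0)+o(L)),\qquad \|v\|^2=O(\omega^2L).$$
By (7), $|\alpha_i|w_i|-v_i|\le2|z_i|$. Applying (8) to the largest entries of $w$ gives $\|w\|=O(\omega\sqrt L)$. So the right side of (8) is $o(\omega\sqrt L)$.

For fixed $\gamma\in(0,1)$, it follows that only $o(L)$ indices have $|z_i|>\gamma\omega\sigma_i$. By (7), the weighted support size lies between $n(\gamma)-o(L)$ and $n(-\gamma)+o(L)$. It therefore equals $\bar n(0)+o(L)$.

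The union $J$ of the supports of $w$ and $v$ has size $O(L)$, so $\|z_J\|_1=o(\omega L)$. Consequently
$$\eta=\|w\|_1=\omega(\bar n(0)+o(L)).$$
Since $\eta/\omega=\eta\sqrt{\theta m\log m}$ is much larger than $\sqrt m$, the theorem follows. □

### 3.2. The nearest matrix with a prescribed diagonal.

Now $y$ solves (3). Our aim is to show that every off-diagonal entry of $X$ is much smaller than $\kappa$. In Propositions 5, 6 and 8, estimates hold with probability at least $1-m^{-D}$ for any fixed $D$, so polynomial union bounds are allowed. We use the standard bounds
$$\|W\|=O(1),\quad \|QWe_l\|=\tilde O(\kappa),\quad \|\zeta\|=O(1),\quad \|\zeta\|_\infty=O(\kappa\tau).$$

Write $|v|_*^2=v^TA^{-1}v\asymp m\|v\|^2$, and define the Hilbert norm $\|Y\|_\#^2=\|Y\|_F^2+|\operatorname{diag}Y|_*^2$. Let $\mathcal C=\{Y\succeq0:Y=PYP\}$. Expanding the square and using (2) and (3), we obtain for $Y\in\mathcal C$
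$$\tfrac12\|Y-PZP\|_\#^2=\tfrac12\|X-PZP\|_\#^2+\langle\Lambda,Y\rangle+\tfrac12\|Y-X\|_\#^2. \tag{9}$$
Thus $X$ is the projection of $PZP$ onto $\mathcal C$ in this norm. Also, $|(QF)_{ll}|\le\sqrt{\ell_l}\,\|QFe_l\|$ for any $F$. Hence every symmetric $Y$ satisfies
$$|\operatorname{diag}(PYP-Y)|_*\le3\|QY\|_F. \tag{10}$$

**Proposition 5.** *We have $\|y\|=O(m)$ and $\operatorname{tr}X\asymp\sqrt m$. The entries of $\bar y=(Q\circ Q)y$ are the values at $\beta_l$ of a quadratic form with coefficients $O(\kappa)$, and*
$$x_l=(\zeta_l-\bar y_l)_++O(m^{-2/3}),\qquad 2\ell_ly_l=(\bar y_l-\zeta_l)_++O(m^{-2/3}). \tag{11}$$
*The same holds if two rows of $W$ and the corresponding columns are set to zero. For each such row $i$,*
$$(X^2)_{ii}+\Lambda_{ii}x_i=\tilde O(m^{-3/4}). \tag{12}$$

**Proof.** We have $\operatorname{diag}(PZP)=\zeta+\tilde O(1/m)$ entrywise. Thus $\|X\|_\#\le\|PZP\|_\#=O(\sqrt m)$, which gives $\|x\|=O(1)$ and $\|y\|=O(m)$. The assertion on $\bar y$ follows from $Q_{lj}=\beta_l^T(\sum_k\beta_k\beta_k^T)^{-1}\beta_j$. Equation (3) becomes
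$$x_l-2\ell_ly_l=\zeta_l-\bar y_l+\tilde O(1/m).$$

Let $V=X^{1/2}$ and $\Gamma=(X-Z+\operatorname{Diag}y)V$. Since $\Lambda V=0$, we have $\Gamma=Q\Gamma$. Hence $\|\Gamma\|=O(1+\|Q\operatorname{Diag}y\|_F)=O(\sqrt m)$, and the rows of $\Gamma$ have norm $O(1)$. It follows that $y_l\sqrt{x_l}=O(1)$, so $\min(x_l,\ell_ly_l)=O(m^{-2/3})$. This proves (11).

For a large constant $K$, we have $x_l\ge\kappa$ on $\mathcal G=\{l:\zeta_l\ge K\kappa\}$. Hoeffding's inequality gives $\sum_{l\in\mathcal G}\beta_l\beta_l^T\succeq cmI$. In particular $|\mathcal G|\asymp m$ and $\operatorname{tr}X\asymp\sqrt m$.

Next, $\langle\Lambda,X\rangle=0$ gives $\sum y_lx_l\le\langle Z,X\rangle=O(\sqrt m)$. So we may delete from $\mathcal G$ all indices where $y_l$ exceeds a large constant, and retain the matrix lower bound with a smaller $c$. The remaining rows of $\Gamma$ form a matrix of norm $O(1)$. These coordinates control the norm of any vector in the range of $C$, so $\|\Gamma\|=O(1)$. Every row of $\Gamma$ therefore has norm $O(\kappa)$.

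The argument is unchanged when two rows and columns of $W$ vanish. For such a row, $(X^2)_{ii}+(y_i-\zeta_i)x_i=(\Gamma V)_{ii}=O(\kappa\sqrt{x_i})$. As $x_i=\tilde O(\kappa)$ and $y_i=\Lambda_{ii}$, this gives (12). □

**Proposition 6.** *We have $\|X\|_F^2=\tilde O(m^{9/20})$.*

**Proof.** Put $d_i=(\zeta_i-\bar y_i)_+/\kappa+m^{-1/10}$, after rounding the coefficients of the quadratic form $\bar y$ to multiples of $1/m$. There are polynomially many roundings. By conditioning on $\zeta$ and taking a union bound, we may treat $d$ as deterministic. Then $m^{-1/10}\le d_i=\tilde O(1)$, $(Sd)_i\asymp1$ and $x_i/\kappa=d_i+O(m^{-1/10})$. Define
$$z_i=\sqrt{d_i/(Sd)_i},\qquad H=\operatorname{Diag}\big(1/z_i+(Sz)_i\big)-W.$$

We use the spectral comparison theorem of [2] together with Lehner's formula [11]. For a symmetric Gaussian matrix $W$ with independent centered entries of variance $O(1/m)$, they give
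$$\lambda_{\max}(A_0+W)\le\lambda_{\max}\big(A_0+U^{-1}+\mathbb E\,WUW\big)+\tilde O(m^{-1/4})$$
with probability at least $1-m^{-D}$, for any deterministic symmetric $A_0$ and $U\succ0$. Taking $U=\operatorname{Diag}z$ yields $H\succeq-\tilde O(m^{-1/4})I$.

Let $t_0=m^{-1/5}$ and $t_1=m^{-1/10}$. For $t\in\{t_0,t_1\}$, put $R=(H+tI)^{-1}$, $g_i=R_{ii}$ and $\Delta=z-g$. Apply the Schur complement formula to $1/g_i$. By the Hanson–Wright inequality, its quadratic form differs from its conditional mean by $\tilde O(1/(t\sqrt m))=o(t)$. Deleting coordinate $i$ changes the diagonal of $R$ by a total of $(R^2)_{ii}/R_{ii}\le2/t$. Therefore
$$\frac1{g_i}-\frac1{z_i}-(S\Delta)_i=\frac{\Delta_i}{z_i^2}-(S\Delta)_i+\frac{\Delta_i^2}{g_iz_i^2}=(1+o(1))t. \tag{13}$$

Multiply by $d_i$ and sum. The linear terms cancel, leaving $\sum\Delta_i^2/g_i\asymp mt$. Since $\sum z_i=O(m)$, Cauchy–Schwarz gives $\|\Delta\|_1=O(m\sqrt t)$. Then (13) gives $g_i=(1+o(1))z_i$ and $\Delta_i=O(d_i\sqrt t)$.

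For $t=t_1$, put $\psi_i=\Delta_i/d_i$ and $p_{ij}=S_{ij}d_j/(Sd)_i$. By (13), $\psi_i-\sum_jp_{ij}\psi_j=\tilde O(t_1)$. The matrix $(p_{ij})$ is stochastic with $p_{ij}\ge cd_j/\sum_kd_k$, so it contracts oscillation by a factor $1-c$. Hence $\psi_i=\bar\psi+\tilde O(t_1)$ for a scalar $\bar\psi$. The relation $\sum\Delta_i^2/g_i\asymp mt_1$ gives $1/|\bar\psi|=\tilde O(t_1^{-1/2})$.

Since $\sqrt{t_0}=t_1$, the positive semi-definite matrix $(H+t_0I)^{-1}-(H+t_1I)^{-1}$ has diagonal $d_i(\bar\psi+\tilde O(t_1))$. In particular $\bar\psi>0$. Multiply this matrix by $\kappa/\bar\psi$ and call the result $Y_1$. The resolvent identity gives
$$(Y_1)_{ii}=\kappa d_i(1+\tilde O(m^{-1/20})),\quad \|Y_1\|=\tilde O(m^{-1/4}),\quad \langle H+t_0I,Y_1\rangle=\tilde O(m^{9/20}).$$

Let $Y=EY_1E$, with $E\succeq0$ diagonal and $\operatorname{diag}Y=x$. Then $\|E\|=O(1)$. Since $\|H\|=O(m^{1/20})$,
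$$\langle H+t_0I,Y\rangle\le2\langle H+t_0I,Y_1\rangle+Km^{1/20}\sum_i\big(\sqrt{x_i}-\sqrt{(Y_1)_{ii}}\big)^2=\tilde O(m^{9/20}).$$

By (9), $X$ minimizes $\frac12\|Y\|_F^2-\langle Z,Y\rangle+\frac12|\operatorname{diag}(Y-PZP)|_*^2$ over $\mathcal C$. By (10), replacing our $Y$ by $PYP\in\mathcal C$ raises this expression by at most $O(\sqrt m\|Y\|)=\tilde O(m^{1/4})$. Also $\|Y\|_F^2\le\|Y\|\operatorname{tr}Y=\tilde O(m^{1/4})$. As $X$ and $Y$ have the same diagonal,
$$\tfrac12\|X\|_F^2\le\langle H+t_0I,Y-X\rangle+\tilde O(m^{1/4})\le\tilde O(m^{9/20}).\qquad\square$$

We next need an eigenvalue count that survives a union bound over all $y$. It is a finite-dimensional counterpart of the regularity of semicircular convolution [4].

**Proposition 7.** *Let $F_0$ be a symmetric matrix of order $n\le m$. Let $G$ be a Gaussian orthogonal ensemble (GOE) matrix of order $n$ with off-diagonal variance $c_1/m$. Let $m^{-1/5}\le t\le1$ and $k=mt^{3/2}$. With probability at least $1-e^{-ck^2}$, the number of eigenvalues of $F_0+G$ above $-2t$ is $O(k+\operatorname{tr}(F_0+G)_+/t)$. The constants depend only on $c_1$.*

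**Proof.** Let $\lambda_a$ be the eigenvalues of $(F_0+G)/t$, and put $\gamma=mt^2/c_1$. Their density is proportional to
$$\prod_{a<b}|\lambda_a-\lambda_b|\,e^{-\gamma\|\lambda\|^2/4+\Psi(\lambda)}.$$
Here $e^\Psi$ is an average, over the orthogonal group, of exponentials of linear functions of $\lambda$. Thus $\Psi$ is symmetric and convex, and $(\lambda_a-\lambda_b)(\partial_a\Psi-\partial_b\Psi)\ge0$.

Put $\tilde\lambda_a=\min(\lambda_a,1)$, $\phi_a=1/(2-\tilde\lambda_a)$, $g_j=\sum\phi_a^j$ and $T=\sum(\lambda_a)_+$. Define
$$F_a=(g_2\phi_a^3-g_3\phi_a^2)+t(g_1\phi_a^2-g_2\phi_a),\qquad \Xi=g_2(g_2+tg_1).$$
Then $\sum F_a=0$. Moreover $\sum F_a\partial_a\Psi\ge0$, because
$$\sum_a(g_j\phi_a^{j+1}-g_{j+1}\phi_a^j)\partial_a\Psi=\sum_{a<b}\phi_a^j\phi_b^j(\phi_a-\phi_b)(\partial_a\Psi-\partial_b\Psi).$$
For bounded Lipschitz $\chi\ge0$, integration by parts therefore gives
$$\mathbb E[2F\cdot\nabla\chi+\chi\mathcal I]\le0,\qquad \mathcal I=2\operatorname{div}F+\sum_{a\ne b}\frac{F_a-F_b}{\lambda_a-\lambda_b}-\gamma\sum_a\lambda_aF_a. \tag{14}$$

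Let $U=g_2-K_1(T+k)$ with $K_1$ large. We bound $\mathcal I$ on $\{U>0\}$, where $T+1\le g_2\le g_1$. First, $0\le\partial_a\phi_a\le\phi_a^2$ gives $\operatorname{div}F=O(\Xi)$.

Second, with $\omega_{ab}=(\tilde\lambda_a-\tilde\lambda_b)/(\lambda_a-\lambda_b)$, the summand in (14) is
$$\omega_{ab}\phi_a\phi_b\big[g_2(\phi_a^2+\phi_a\phi_b+\phi_b^2)+(tg_1-g_3)(\phi_a+\phi_b)-tg_2\big].$$
If we set $\omega_{ab}=1$ and include $a=b$, the sum is exactly $g_2^3+tg_1^2g_2$. The bracket is $O(g_2+tg_1)$, and $0\le1-\omega_{ab}\le(\lambda_a)_+\phi_b+(\lambda_b)_+\phi_a$. So these changes cost $O((T+1)\Xi)$.

Third, $\lambda_a=2-1/\phi_a+(\lambda_a-1)_+$ gives
$$\sum\lambda_aF_a\le g_1g_3+Tg_2+t(ng_2+Tg_1)\le g_2(3g_1+tm),$$
and $\gamma(3g_1+tm)\le\frac12tg_1^2+Kk^2$. Since $g_2^2+tg_1^2\ge\Xi$, for large $K_1$ we obtain
$$\mathcal I\ge\tfrac12g_2\Xi-K(T+1)\Xi\ge k\Xi\quad\text{on }\{U>0\}.$$

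Finally, $|F_a|\le g_2+tg_1$ and $\partial_aU=O(\phi_a^2)$, so $F\cdot\nabla U=O(\Xi)$. Taking $\chi=U_+^j$ in (14) gives
$$\mathbb E[\Xi U_+^j]\le(Kj/k)\,\mathbb E[\Xi U_+^{j-1}].$$
On $\{U>0\}$ we have $1\le\Xi\le2m^2$. Iteration yields $\mathbb P(U>k)\le2m^2(Kj/k^2)^j$, and we take $j=\lfloor k^2/(eK)\rfloor$. The number of $\lambda_a\ge-2$ is at most $16g_2$, which finishes the proof. □

Since $S_{ij}\ge c_1/m$, we can write $W$ as the off-diagonal part of a GOE matrix $G$ plus an independent matrix $W''$. Then $M=P(G+W''-\operatorname{Diag}v)P$ with $\|v\|_\infty\le m^2$. Apply Proposition 7 on the kernel of $C$, for dyadic $t$ and all $v$ in a grid of mesh $m^{-2}$. The grid has size $e^{O(m\log m)}$, while $k^2\ge m^{7/5}$. As $\operatorname{tr}X=O(\sqrt m)$, we conclude that
$$\Lambda\text{ has }O(mt^{3/2})\text{ eigenvalues in }[0,t],\qquad m^{-1/5}\le t\le1. \tag{15}$$
Setting two rows and columns of $W$ to zero is a perturbation of bounded rank and norm. For each $v$, it changes the count and the trace by $O(1)$. So (15) also holds for the solution of the modified system.

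**Proposition 8.** *We have $\max_{i\ne j}|X_{ij}|=\tilde O(\kappa m^{-1/400})$.*

**Proof.** By a union bound it suffices to treat $X_{12}$, and we may assume $x_1x_2>0$. Below, $i,j\in\{1,2\}$. Primes denote the solution of (2) and (3) with the first two rows and columns of $W$ set to zero. Let $D=Z-Z'$, and let $u_i$ be column $i$ of $W$ with its first two entries set to zero.

The primed objects are independent of $u_1,u_2$. For a matrix $F$ or a vector $v$ formed from them, Gaussian tail bounds give
$$u_i^TFu_j=1_{i=j}\sum_{l>2}S_{il}F_{ll}+\tilde O(\|F\|_F/m),\qquad v^Tu_i=\tilde O(\kappa\|v\|). \tag{16}$$

By (10), $|\operatorname{diag}(PDP)|_*=\tilde O(\kappa)$. Projections are nonexpansive, so $\|X-X'\|_\#=O(1)$, and Proposition 6 also holds for $X'$.

Put $\mathcal E(Y)=\langle D-\Lambda',Y\rangle$. Expand the minimizing property of $X$ by means of (9) for the primed system. For every $Y\in\mathcal C$ this gives
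$$\mathcal E(X)-\tfrac14\|X-X'\|_\#^2\ge\mathcal E(Y)-\|Y-X'\|_\#^2-\tilde O(1/m). \tag{17}$$

Let $t_0=m^{-1/5}$, $t_2=m^{-1/100}$ and $\delta=\sqrt{t_2}$. Let $R_0$ and $R$ invert $\Lambda'$ on its eigenvalues above $t_0$ and $t_2$ respectively, and vanish elsewhere. Dyadic summation of (15) gives $\operatorname{tr}R=O(m)$ and $\operatorname{tr}(R_0-R)=O(m\delta)$. By (16), there are $\chi_i=O(1)$ and $k_i\asymp\kappa$ with
$$u_i^TRu_j,\ \ u_i^TR_0u_j=1_{i=j}\chi_i+\tilde O(\delta),\qquad u_i^TX'u_j=1_{i=j}k_i+\tilde O(m^{-3/4}). \tag{18}$$

*An upper bound for $\mathcal E(X)$.* Let $V=X^{1/2}$, $V'=X'^{1/2}$ and $V_i=Ve_i$. Then
$$\langle D,X\rangle=2\sum_i\langle Vu_i,V_i\rangle+\tilde O(1/m).$$
Split $u_i$ by the spectral projector $\Pi$ of $\Lambda'$ for $[0,t_0]$. Completing the square gives
$$2\sum_i\langle V(I-\Pi)u_i,V_i\rangle-\langle\Lambda',X\rangle\le\sum_{i,j}u_i^TR_0u_j\,X_{ij}=\sum_i\chi_ix_i+\tilde O(\kappa\delta).$$

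By (15) and (16), $\|\Pi u_i\|=\tilde O(m^{-3/20})$. Also $V'\Pi=V'$ and $\|V-V'\|\le\|X-X'\|^{1/2}$. So replacing $V\Pi u_i$ by $V'u_i$ costs at most
$$\tilde O(m^{-2/5})\|X-X'\|^{1/2}\le\tfrac18\|X-X'\|_\#^2+\tilde O(m^{-8/15}).$$

Put $U_i=\sqrt{x_i}\,V'u_i/\|V'u_i\|$. Since $\|U_i\|=\|V_i\|$,
$$2\langle V'u_i,V_i\rangle=2\|V'u_i\|\sqrt{x_i}-\frac{\|V'u_i\|}{\sqrt{x_i}}\|V_i-U_i\|^2.$$
Using $x_i=O(\kappa\tau)$, we obtain
$$\mathcal E(X)\le\sum_i\Big(2\sqrt{k_ix_i}+\chi_ix_i-\frac c{\sqrt\tau}\|V_i-U_i\|^2\Big)+\tfrac18\|X-X'\|_\#^2+\tilde O(\kappa\delta). \tag{19}$$
As $\mathcal E(X')=\tilde O(\kappa)$, taking $Y=X'$ in (17) now gives $\|X-X'\|_\#^2=\tilde O(\kappa)$. Hence $x_i-x_i'=\tilde O(m^{-3/4})$.

*A matching trial matrix.* Let $\Theta$ be the spectral projector of $X'$ for $[0,m^{-1/40}]$. Proposition 6 gives $\operatorname{tr}X'(I-\Theta)=\tilde O(m^{19/40})$, so $\|V'\Theta u_i\|^2=k_i(1+\tilde O(m^{-1/40}))$. Define
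$$v_i=\sqrt{x_i'}\,\frac{V'\Theta u_i}{\|V'\Theta u_i\|},\qquad \hat v_i=v_i-V'e_i,\qquad E=\sum_i\big(Ru_iv_i^T+Pe_i\hat v_i^T\big),$$
and let $Y=(V'+E)(V'+E)^T\in\mathcal C$.

By the choice of $\Theta$ and by (12), each $v\in\{v_i,\hat v_i\}$ satisfies $\|v\|^2=\tilde O(\kappa)$ and $\|V'v\|^2=\tilde O(\kappa m^{-1/40})$. Row $l$ of $V'+E$ equals row $l$ of $V'$ if $l>2$, and $v_l^T$ if $l\le2$, plus a combination of these four vectors. By (16), the coefficients are $\tilde O(\kappa/t_2)$. These facts bound both the diagonal and the Frobenius norm of $Y-X'=EV'+V'E^T+EE^T$:
$$\|Y-X'\|_\#^2=\tilde O\big(\kappa m^{-1/40}t_2^{-2}+\kappa^2t_2^{-4}\big)=\tilde O(\kappa\delta).$$

Since $\Lambda'V'=0$ and $R\Lambda'R=R$, estimates (12) and (18) give $\langle\Lambda',Y\rangle=\sum\chi_ix_i'+\tilde O(\kappa\delta)$. Up to errors of norm $\tilde O(\delta\sqrt\kappa)$,
$$(V'+E)^Te_i=v_i,\qquad (V'+E)^Tu_i=V'u_i+\chi_iv_i .$$
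Therefore $\langle D,Y\rangle=2\sum(\sqrt{k_ix_i'}+\chi_ix_i')+\tilde O(\kappa\delta)$, and
$$\mathcal E(Y)=\sum_i\big(2\sqrt{k_ix_i'}+\chi_ix_i'\big)+\tilde O(\kappa\delta).$$

Insert this and (19) in (17). The main terms cancel, leaving $\|V_i-U_i\|^2=\tilde O(\kappa\delta)$. By (18), $\langle U_1,U_2\rangle=\tilde O(m^{-3/4})$. Hence $X_{12}=\langle V_1,V_2\rangle=\tilde O(\kappa\sqrt\delta)$. □

**Proof of Theorem 2.2.** Put $\gamma_i=(Qw^*)_i/(2\ell_i)=O(1)$ and $\tilde B_i=b_i+\gamma_i(\bar y_i-\zeta_i)_+$. By (11), $B_i=\tilde B_i+O(m^{-2/3})$, so Proposition 2 applies. Since $\|w\|_1\le\eta$, Proposition 8 turns (4) into
$$s\tilde B_i-h(a_i,s)\le sx_iw_i+O(\kappa m^{-1/500}), \tag{20}$$
with equality up to the same error if $sw_i>0$.

Write $b_i=\varrho_i\zeta_i+\kappa\tilde\sigma_ig_i$, where the $g_i$ are standard normal and independent of $\zeta$. Then $\varrho_i=O(1)$ and $\tilde\sigma_i\asymp1$. Define $\tau_{i,s}$ by
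$$s\tilde B_i-h(a_i,s)=\kappa\tilde\sigma_i(sg_i-\tau_{i,s}).$$
These thresholds are $O(\tau)$. Given $\zeta$, they are Lipschitz functions of the boundedly many coefficients of $h/\kappa$ and $\bar y/\kappa$. So Proposition 3 applies, conditionally on $\zeta$, to the unweighted counts $n(t)$ with thresholds $\tau_{i,s}+t/\tau$.

By (20), every asset counted by $n(1)$ has $x_i|w_i|\ge c\kappa/\tau$. As $x_i=O(\kappa\tau)$, its weight is at least $c/\tau^2$ in absolute value. Thus $n(1)=O(\log m)$, and Proposition 3 gives $\bar n(1)=O(\log m)$. Because all thresholds are $O(\tau)$, we have $\bar n(-1)=O(\bar n(1))$. By (20) again,
$$\|w\|_0\le n(-1)=O(\log m).$$

If $\eta>1$ and $\nu=0$, then $\tau_{i,-1}=-\tau_{i,1}$, so $\bar n(-1)\ge m$. This is impossible, and Proposition 1 gives $\|w\|_1=\eta$. □

## 4. Applications.

### 4.1. A one-factor example.

**Example 1.** Let $f$ be standard normal. Half of the assets return $1+f$ and the other half return $-(1+f)$. Take $\rho=1/2$. Two assets, with weights $3/4$ and $1/4$, solve (1).

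Assumption 1 holds for every fixed $\eta\ge1$, with $\lambda^*=1/2$ and $\sigma_i^2=3/4$. Here $S_{ij}=2/m$, and the semicircle law gives $\alpha_i\to4\sqrt2/(3\pi)$. By Theorem 2.1, with high probability every solution computed from $C^+$ has
$$\|w\|_0=(1+o(1))\,\frac{8\sqrt6}{9\pi}\,\eta\sqrt{\frac q{1-q}\,m\log m}.$$

### 4.2. Groups of perfectly correlated assets.

Now let the returns be normal, and let the assets form $r$ equal groups with identical returns within each group. Let $\Sigma\succ0$ be the covariance matrix of the groups and $\bar\mu$ their nonconstant mean vector.

**Theorem 4.1.** *Let $\eta=1$ and $N\ge m^{K_0}$. Suppose that $\Sigma$ has nonnegative entries, that the optimal group weights $\bar w$ are positive, and that $\Sigma\bar w=\lambda^*\bar\mu+\lambda_0^*1_r$ with $\lambda^*\ne0$. With high probability, every optimal solution of the repaired problem with $C^d$ satisfies*
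$$\frac{\|w\|_0}{\log m}=4\sum_{k=1}^r\frac{\bar w_k\,\Sigma_{kk}(\Sigma\bar w)_k}{\Sigma_{kk}(\bar w^T\Sigma\bar w+\lambda^{*2})+(\Sigma\bar w)_k^2}+o(1). \tag{21}$$

**Proof.** Assumption 1 holds with $w^*$ constant on each group. Fix a group $k$. On it $h$, $\bar y$, $\sigma$, $\tilde\sigma$, $\varrho$ and $\gamma$ are constant. Normal moment formulas show that $\sigma^2$ is the denominator in (21). They also give $\operatorname{Cov}(b_i,\zeta_i)=\kappa^2u$, where $u=2\Sigma_{kk}(\Sigma\bar w)_k>0$. Thus $\tilde\sigma<\sigma$ and
$$\varrho=(\Sigma\bar w)_k/\Sigma_{kk}\ge\bar w_k=2\gamma.$$

Put $T=\sqrt{2\log m}$, and number the assets of the group by decreasing $b_j$. Uniform order statistics can be represented by ratios of partial sums $\Gamma_j$ of independent unit exponential variables. Together with the normal tail asymptotics, this gives, uniformly for $j\le\log^2m$,
$$b_j=\bar b+\frac{\kappa\sigma}T(-\log\Gamma_j+o(1)),\qquad \bar b=(1+o(1))\kappa\sigma T .$$
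Regressing $\zeta_j$ on $b_j$ gives $\zeta_j=(1+o(1))\kappa Tu/\sigma$ for these assets. Since $\bar y=O(\kappa)$, they have $\tilde B_j=b_j$. By (11), they also have $x_j=(1+o(1))\kappa Tu/\sigma$.

Any other asset with $\zeta_i\ge\bar y$ has $\tilde B_i=b_i$. If $\zeta_i<\bar y$, then $\varrho\ge\gamma$ gives
$$\tilde B_i\le\varrho\bar y+\kappa\tilde\sigma g_i\le(1+o(1))\kappa\tilde\sigma T.$$
So the first $\lfloor\log^2m\rfloor$ assets have the largest values of $\tilde B$. If a later asset were held, (20) and $\Gamma_j/j\to1$ would force at least half of these to be held. This contradicts Theorem 2.2.

Hence there is a number $J>0$, determined by $h$, such that (20) reads
$$w_j=(1+o(1))\frac{\sigma^2}{uT^2}\big(\log(J/\Gamma_j)+o(1)\big)_+,\qquad j\le\log^2m .$$
These weights sum to $\bar w_k+o(1)$ by Proposition 1, so $J\to\infty$. By Theorem 2.2, $J=O(\log m)$. As $\Gamma_j/j\to1$, both the number of positive brackets and their sum are $(1+o(1))J$. Therefore $J=(1+o(1))\bar w_kuT^2/\sigma^2$. Summing over the groups gives (21). □

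**Example 2.** Example 1 of [18] has three groups with means $(10,1,3)$, variances $(5,1,2)$ and correlations $0.5$, $0.3$ and $0.8$. Enlarge each group to $m/3$ assets, and take $\rho=3$ and $\eta=1$. Then $\bar w\approx(0.191,0.669,0.140)$ and $\lambda^*\approx0.088$.

Three assets solve the true problem for every $m$. After repair by $C^+$, the number held is of order $\sqrt{m\log m}$. After repair by $C^d$, it is asymptotic to $c\log m$ with $c\approx2.29$. This constant is the same for every fixed missing rate $q\in(0,1)$.

## 5. Conclusions.

In exact factor markets satisfying Assumption 1, the guarantees of [18] cannot be extended to pairwise estimation followed by either nearest covariance repair. The unrestricted repair forces order $\sqrt{m\log m}$ assets. Preserving the estimated variances reduces this to $O(\log m)$, which cannot be improved in general. Both repairs drive the portfolio to its leverage limit.

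These statements are asymptotic in $m$ and assume independent deletion and $N\ge m^{K_0}$. They concern the two repairs, and do not exclude better estimators that use the factor structure directly.

## REFERENCES

[1] O. Ajanki, L. Erdős and T. Krüger, Universality for general Wigner-type matrices, *Probability Theory and Related Fields*, 169 (2017), 667–727.

[2] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Inventiones Mathematicae*, 234 (2023), 419–487.

[3] A. Bhardwaj and V. Narayanan, Optimal solution ranks in the Max-Cut semidefinite relaxation, preprint, arXiv:2610.34324.

[4] P. Biane, On the free convolution with a semi-circular distribution, *Indiana University Mathematics Journal*, 46 (1997), 705–718.

[5] C. Bongiorno and L. Villassero, End-to-end neural shrinkage of indefinite pairwise correlation matrices for small-cap-inclusive portfolios, preprint, arXiv:2608.30446.

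[6] J. Brodie, I. Daubechies, C. De Mol, D. Giannone and I. Loris, Sparse and stable Markowitz portfolios, *Proceedings of the National Academy of Sciences*, 106 (2009), 12267–12272.

[7] J. Garnier-Brun, M. Benzaquen, S. Ciliberti and J.-P. Bouchaud, A new spin on optimal portfolios and ecological equilibria, arXiv:2104.00668.

[8] P. R. Hansen, Correlation matrices in high dimensions: Volume, spectrum, and extremes, preprint, arXiv:2608.04162.

[9] N. J. Higham, Computing the nearest correlation matrix—a problem from finance, *IMA Journal of Numerical Analysis*, 22 (2002), 329–343.

[10] I. Kondor, G. Papp and F. Caccioli, Analytic approach to variance optimization under an $\ell_1$ constraint, arXiv:1709.08755.

[11] F. Lehner, Computing norms of free operators with matrix coefficients, *American Journal of Mathematics*, 121 (1999), 453–486.

[12] K. Lounici, High-dimensional covariance matrix estimation with missing observations, *Bernoulli*, 20 (2014), 1029–1058.

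[13] H. Markowitz, Portfolio selection, *The Journal of Finance*, 7 (1952), 77–91.

[14] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[15] A. Montanari and S. Sen, Semidefinite programs on sparse random graphs and their application to community detection, in *Proceedings of STOC 2016*, 814–827.

[16] D. Pollard, *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, 2002.

[17] H. Qi and D. Sun, A quadratically convergent Newton method for computing the nearest correlation matrix, *SIAM Journal on Matrix Analysis and Applications*, 28 (2006), 360–385.

[18] Q. Wang and H. Sun, Sparse Markowitz portfolio selection by using stochastic linear complementarity approach, *Journal of Industrial and Management Optimization*, 14 (2018), 541–559.

[19] Optimal rank and stability of random semidefinite programs, preprint, arXiv:2612.48601.
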